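\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Tie}{\mathcal{T}}
\newcommand{\FT}{F_{\mathcal T}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}

\title{\textbf{Limits of Self-Consistency Training:}\\ A Dichotomy for Label-Free Rewards and the Optimality of the Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label-free test-time training is usually explained as sharpening a language model's answer distribution around its mode. This describes the maximiser of the training objective. We ask when it also describes the result of training, and how much a better reward can achieve. We show that policy gradient on a tabular softmax policy can follow any path of answer distributions on which the expected reward does not decrease, given an arbitrarily small length penalty. For every reward that depends only on the pattern of agreement among $n$ rollouts and has no spurious local maxima, there is then a dichotomy: either no such path changes the mode, or such paths lead to \emph{every} answer. With three or more answers, the worst-case excess risk is at least $1/2$ for every such reward and every $n$. For the majority and entropy rewards, the second case occurs whenever the mode lacks an absolute majority, and no length penalty is needed. In contrast, the signal-to-noise ratio (SNR) reward of Cordero-Encinar and Duncan keeps the mode under every parametrisation once the initial SNR exceeds $C\log n/n$. We prove a matching lower bound: over all numbers of answers, no reward that tolerates inverse-polynomial perturbations improves this threshold by more than a constant factor.
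\end{abstract}

\section{Introduction}\label{sec:intro}

A large language model (LLM) that reasons by sampling a chain of thought may give different answers to the same prompt. Test-time reinforcement learning (TTRL; \citealp{zuo}) turns this variability into a training signal by rewarding rollouts that agree with the majority. The trained model is more consistent, and fewer rollouts are needed to certify its most probable answer. For this to be a cheaper substitute for voting, that answer should still be the one the original model preferred.

Fix a prompt. A policy $\pi$ generates a rollout $Y$ that ends in an answer $X\in\{1,\dots,k\}$. We write $q$ for the law of $X$, and $p$ for its law under the reference policy $\pref$. The Bayes decision under $p$ is the mode, and reporting $j$ instead has excess $0$--$1$ risk $p_{(1)}-p_j$, where $p_{(1)}\ge p_{(2)}\ge\cdots$ are the ordered probabilities. \citet{ced} relate the cost of certifying the mode to the signal-to-noise ratio
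\[
\SNR(q)=\frac{(q_{(1)}-q_{(2)})^2}{q_{(1)}+q_{(2)}-(q_{(1)}-q_{(2)})^2}.
\]
They show that the maximiser of the KL-regularised TTRL objective tilts $p$ towards the majority answer and raises the SNR. They also propose two new rewards, the empirical negative entropy and the empirical SNR of a group of answers. The three rewards perform similarly in their experiments, and their theory does not separate them.

\paragraph{Sharpening at the optimum and along the way.}
Training moves token probabilities, and one early token can affect several answers. Suppose a model has two ways of attacking a problem. The first, used $99\%$ of the time, gives answer $a$ with probability $0.3$ and otherwise gives scattered answers. The second gives $a$ with probability $0.4$ and $b$ with probability $0.6$. The mode is clearly $a$. Rewarding agreement with $a$ favours the second method, and once its weight passes $0.6$ the mode is $b$, whose initial probability was $0.006$. The probability of the leading answer rises throughout. No sampling error is involved, so larger groups and smaller steps do not help.

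\paragraph{What the reward can guarantee.}
The designer of a reward does not control how reasoning paths are linked to answers. We therefore ask which modes a reward keeps for \emph{every} policy with answer law $p$. The answer is governed by one number, the largest expected reward of a law whose top two answers are tied. The majority and entropy rewards pay well for a two-way tie, so training can pass through one. The SNR reward pays almost nothing for a tie. A group of $n$ rollouts cannot recognise ties perfectly, however, and this limits every reward.

\paragraph{Our contributions.}
\begin{enumerate}
\item \textbf{Ascent paths are training paths.} Exact policy gradient on a tabular softmax policy can reach the end of any path on which the expected reward does not decrease, given an arbitrarily small length penalty. For strictly increasing paths the penalty is not needed (Theorem~\ref{thm:real}).
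\item \textbf{A dichotomy.} For every label-free group reward without spurious local maxima, either the mode is kept or every answer is reachable (Theorem~\ref{thm:dich}). The minimax excess risk over these rewards is $1/2+O(n^{-1/2})$. The boundary between the two cases is asymptotically $p_{(1)}=1/2$ for the majority reward and entropy $\log 2$ for the entropy reward.
\item \textbf{Optimality of the SNR reward.} The SNR reward keeps the mode whenever $\SNR(p)\ge C\log n/n$. Uniformly over the number of answers, this threshold is optimal up to a constant among rewards with inverse-polynomial tolerance to perturbations (Theorem~\ref{thm:opt}). The tolerance condition is necessary: without it, we construct a reward with threshold $O(n^{-2})$.
\end{enumerate}

\section{Training paths of label-free rewards}\label{sec:paths}

\paragraph{Setting and scope.}
Let $\Delta$ be the simplex of laws on $k$ answers, with vertices $\ve_j$ and centre $u$. Let $\Tie\subset\Delta$ be the set of \emph{ties}, the laws with $q_{(1)}=q_{(2)}$. A \emph{group reward} is a real function $r$ of the answer counts $N=(N_1,\dots,N_k)$ of $n\ge2$ rollouts that is invariant under permutations of the answers. This invariance is what we mean by label-free. The expected reward
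\[
F(q)=\E\,r(N),\qquad N\sim\mathrm{Mult}(n,q),
\]
is a symmetric polynomial of degree at most $n$. The three rewards discussed above are
\[
r^{\mathrm{maj}}=\frac{N_{(1)}}n,\qquad
r^{\mathrm{ent}}=\sum_j\frac{N_j}n\log\frac{N_j}n,\qquad
r^{\mathrm{snr}}=\SNR(N/n).
\]
The last formula is infinite on unanimous groups, where we set $r^{\mathrm{snr}}=n$. Deleting a rollout lowers $N_{(1)}$ exactly when its answer is the unique most frequent one. The leave-one-out gradient \citep{tang} of $r^{\mathrm{maj}}$ is therefore the REINFORCE update of TTRL, with the vote taken on the current policy and tied groups unrewarded.

Training starts at $\pref$ and ascends
\begin{equation}\label{eq:J}
J(\theta)=F(q_\theta)+\E_{\pi_\theta}b(Y)-\beta\KL(\pi_\theta\|\pref),\qquad\beta\ge0.
\end{equation}
Here $b$ is a small auxiliary reward, such as a format bonus or a length penalty $b(Y)=-\lambda|Y|$. Its \emph{range} is $\max b-\min b$.

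\subsection{Protected modes}

All paths are continuous and of finite length. For $\eta\ge0$, a path $\gamma:[0,1]\to\Delta$ is an \emph{$\eta$-ascent path} if
\[
F(\gamma(t))\ge F(\gamma(s))-\eta\qquad\text{for all }s\le t.
\]
A law $p$ is \emph{$\eta$-protected} if no $\eta$-ascent path from $p$ meets $\Tie$. We omit $\eta$ when it is zero. An ascent path is \emph{strict} if it is Lipschitz and $F(\gamma(t))-F(\gamma(s))\ge\epsilon(t-s)$ for some $\epsilon>0$ and all $s\le t$.

Define the \emph{tie level} $\FT=\max_{\Tie}F$. A sufficient condition for $\eta$-protection is
\begin{equation}\label{eq:level}
F(p)>\FT+\eta .
\end{equation}
This condition covers every parametrisation and every $\beta$. Indeed, let $b$ have range at most $\eta$. The KL term is nonnegative and vanishes initially, so $J(\theta)\ge J(\theta_0)$ implies $F(q_\theta)\ge F(p)-\eta>\FT$. A continuous training trajectory on which $J$ stays at or above its initial value thus never meets a tie, and keeps the mode.

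\subsection{Every ascent path can be realised}

One might suspect that most ascent paths need contrived parametrisations. We show that the standard one is enough. A \emph{tabular softmax policy} has a finite tree of prefixes and a free logit for each prefix and possible next token. This class contains every law of full support on the rollouts, including the tilted and tempered laws of \citet{ced}.

\begin{theorem}[Realisation by policy gradient]\label{thm:real}
Let $r$ be a group reward, $\gamma$ an $\eta$-ascent path from an interior point $p$ of $\Delta$, and $\xi>0$. There are a tabular softmax policy $\pref$ with answer law $p$, a length penalty of range at most $\eta+\xi$, and $t_*,\beta_0>0$ such that, for every $\beta\in[0,\beta_0]$, the flow $\dot\theta=\nabla J(\theta)$ started at $\pref$ satisfies
\[
\|q_{\theta(t_*)}-\gamma(1)\|<\xi .
\]
If $\gamma$ is strict, the penalty can be taken to be zero. If $\eta=0$, $\gamma(1)$ is a vertex and only the vertices maximise $F$, the bound can be made to hold at all times $t\ge t_*$.
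\end{theorem}

The proof is in Appendix~\ref{app:real}. The policy chooses among several strategies, whose answer laws lie along $\gamma$. Later strategies start with smaller probabilities, so they are learned later, and they take over one at a time. Each strategy has so many equivalent wordings that its own answer law hardly moves. Diversity of reasoning paths is thus the mechanism of the construction. With a single logit per answer and $b=0$, $\beta=0$, the sets $\{q_i=q_j\}$ are invariant under the flow by symmetry, and the mode can never change.

\section{A dichotomy for sharpening rewards}\label{sec:dich}

Call a group reward \emph{sharpening} if every local maximiser of $F$ on $\Delta$, strict or not, is a vertex. A reward without this property has a local optimum at which the model is still inconsistent. The set $\Tie$ is star-shaped about $u$, so it lies in a single connected component of $\{F\le\FT\}$. Denote that component by $Z$.

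\begin{theorem}[The mode or any answer]\label{thm:dich}
Let $r$ be a sharpening reward and $p\in\Delta$.
\begin{enumerate}
\item[(i)] If $p\notin Z$, then $p$ is protected.
\item[(ii)] If $p\in Z$, then for every answer $j$ there is an ascent path from $p$ to $\ve_j$.
\end{enumerate}
\end{theorem}

There is no intermediate case in which training can only confuse the mode with a close runner-up. To measure the consequence, let $\mathcal R(r)$ be the supremum of $p_{(1)}-p_j$ over interior laws $p$ with a unique mode and answers $j$ such that an ascent path leads from $p$ to $\ve_j$.

\begin{corollary}[Larger groups do not remove the risk]\label{cor:risk}
For $k\ge3$, every sharpening reward of every group size has $\mathcal R(r)\ge1/2$.
\end{corollary}

By comparison, one majority vote on $n$ rollouts has expected excess risk at most $2\,\E\|N/n-p\|_2\le2/\sqrt n$.

\subsection{The majority and entropy rewards}

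Call $r$ \emph{Schur-convex} if moving a vote from one answer to another with at least as many votes never lowers $r$, and raises it when the group becomes unanimous. Examples are $r^{\mathrm{maj}}$, $r^{\mathrm{ent}}$ and the fraction of agreeing pairs.

\begin{proposition}[An absolute majority is necessary]\label{prop:schur}
A Schur-convex reward is sharpening, with $\FT=F(\frac12,\frac12,0,\dots,0)$ and $Z=\{F\le\FT\}$. If $p$ has a unique mode and $F(p)<\FT$, there is a \emph{strict} ascent path from $p$ to every vertex. This applies, for every $n$, whenever $p$ has a unique mode and $p_{(1)}\le1/2$.
\end{proposition}

\begin{corollary}[Thresholds]\label{cor:thr}
Let $p$ have a unique mode and Shannon entropy $H(p)$. Then:
\begin{center}\upshape
\begin{tabular}{lll}
\hline
Reward & $p$ is protected if & every vertex is reachable by strict ascent if\\
\hline
$r^{\mathrm{maj}}$ & $p_{(1)}>1/2+1/(2\sqrt n)$ & $p_{(1)}\le1/2$\\
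$r^{\mathrm{ent}}$ & $H(p)<\log2-1/n$ & $H(p)>\log2+(k-1)/n$\\
\hline
\end{tabular}
\end{center}
In particular, for $k\ge3$ the infimum of $\mathcal R(r)$ over sharpening rewards lies in $[\frac12,\frac12+\frac1{2\sqrt n}]$.
\end{corollary}

\noindent\textit{Interpretation.} The law $p=(0.7,0.1,0.1,0.1)$ has entropy about $0.94$. With groups of $32$ and any chosen minority answer, there is a tabular softmax policy with this answer law that the entropy reward drives to that answer. This happens with exact gradients, no auxiliary reward and all sufficiently small $\beta$. The trained model is almost perfectly self-consistent, so a certificate computed after training will endorse the new answer. Proofs for this section are in Appendix~\ref{app:dich}.

\section{Optimality of the SNR reward}\label{sec:opt}

Since some modes must be left unprotected, a reward should be judged by how close to a tie those modes are. For group size $n$ and tolerance $\eta$, define the best achievable threshold
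\[
s_n(\eta)=\sup_{k\ge2}\ \inf_{r}\ \sup\{\SNR(p):\ p\text{ is not $\eta$-protected under }r\},
\]
where $r$ ranges over all group rewards with values in $[0,1]$. The reward may depend on $k$ and need not be sharpening. Restricted to Schur-convex rewards, the threshold would be at least $1$ for every $n$, as shown by a mode of mass $1/2$ with the remainder spread thinly.

\begin{theorem}[Optimal threshold]\label{thm:opt}
For each $A\ge2$ there is $c_A>0$ such that, for all sufficiently large $n$,
\[
c_A\,\frac{\log n}{n}\ \le\ s_n(n^{-A})\ \le\ C\,\frac{\log n}{n},
\]
where $C$ is a universal constant. The reward $r^{\mathrm{snr}}/n$ attains the upper bound for every $k$.
\end{theorem}

This follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. Proofs for this section are in Appendix~\ref{app:opt}.

\subsection{A guarantee for the SNR reward}

\begin{theorem}[The SNR reward keeps the mode]\label{thm:upper}
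The reward $r^{\mathrm{snr}}$ takes values in $[0,n]$. There are universal constants $C,n_0$ such that for $n\ge n_0$, every $k$ and every $p$ with $\SNR(p)\ge C\log n/n$, its expected reward satisfies
\[
F(p)>\FT+\frac{\log n}n .
\]
Moreover, every non-vertex $q$ with $F(q)\ge F(p)-\log n/n$ has a unique mode $c$, and $\nabla F(q)\cdot(\ve_c-q)>0$.
\end{theorem}

The last statement says that, throughout the region that training can visit, tilting towards the mode still raises the expected reward. The protection does not come from a spurious optimum.

\subsection{A lower bound for all rewards}

\begin{theorem}[A reversal that no reward detects]\label{thm:lower}
For each $A>0$ there is $c_A>0$ with the following property. For all large $n$ and $k=\lfloor\sqrt n\rfloor$, there are an interior law $p$ with $\SNR(p)\ge c_A\log n/n$, and a path from $p$ to the law with its top two answers exchanged, on which $\max F-\min F\le n^{-A}$ simultaneously for all group rewards with values in $[0,1]$.
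\end{theorem}

Along this path the leader loses its lead, while a crowd of other answers shifts slightly so as to keep the first $\Theta(\log n)$ power sums of $q$ fixed. By Theorem~\ref{thm:real}, each reward then admits a tabular softmax policy with answer law $p$ whose mode is reversed by policy gradient with a length penalty of range $2n^{-A}$.

A simpler path shows that logarithmically many answers already give the bound up to logarithmic factors.

\begin{proposition}[Few answers]\label{prop:wheel}
For $3\le k\le n+1$ there is a closed path in the interior of $\Delta$ on which each answer in turn is the mode with SNR at least $1/(nk^4)$, and on which $\max F-\min F\le e^{-k}$ for all group rewards with values in $[0,1]$. If $k=n+1$, then $F$ is constant on the path for every group reward.
\end{proposition}

\subsection{Going further without tolerance}

The tolerance in Theorem~\ref{thm:opt} cannot be dropped. The next reward is positive in expectation exactly when two draws from the tempered law proportional to $q^m$ agree with probability above $1/2$.

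\begin{proposition}[A quadratically smaller threshold]\label{prop:power}
Let $n\ge6$ and $m=\lfloor n/2\rfloor$. There is a group reward with values in $[-1,1]$ and
\[
F(q)=2\sum_jq_j^{2m}-\Big(\sum_jq_j^m\Big)^2 .
\]
It protects every $p$ with $\SNR(p)\ge4/(m-1)^2$. Together with Proposition~\ref{prop:wheel}, this gives $(n+1)^{-5}\le s_n(0)\le4/(m-1)^2$.
\end{proposition}

This $F$ is exponentially small in $n$ away from the vertices, so we do not propose it for training.

\section{Related work}\label{sec:related}

\paragraph{Sharpening and certification.}
The closest work is \citet{ced}, to whom the SNR and entropy rewards studied here and the tilting interpretation are due. Their results concern maximisers of the regularised objective, and ours do not contradict them. \citet{huang} develop sharpening as a general account of self-improvement. \citet{he} use the closed-form KL-regularised update to argue that intrinsic rewards, despite their different designs, all sharpen the initial distribution. Our results show that under policy gradient these rewards have very different guarantees. Sequential certificates such as those of \citet{jain} and \citet{ota} concern the law being sampled, and do not address whether training has changed its mode.

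\paragraph{Dynamics of label-free training.}
\citet{race} model majority-vote training as a race between answer logits and predict which answer locks in. \citet{hwang} study rewards based on answer counts under ordinary and natural policy gradient. \citet{ye} show that parameter sharing can make a globally shared answer an attracting equilibrium. These works analyse particular dynamics. We are not aware of an earlier characterisation of what a reward guarantees over all policies with a given answer law, or of a lower bound on that guarantee over all group rewards.

\paragraph{Sources of the techniques.}
That softmax policy gradient is slow to adopt unlikely actions is well known \citep{mei}, and \citet{li} chain such delays to obtain slow convergence. Gradient flow on mixtures of fixed policies appears in \citet{barz}. We combine these effects to follow a prescribed path. Theorem~\ref{thm:dich} resembles in form the theorem of \citet{mckelvey} that sequences of majority votes can lead anywhere, but has a different proof. Moment matching, Chebyshev polynomials and second-moment bounds for permutation mixtures are established tools for symmetric properties \citep{valiant,wu,han}. Matching power sums by shifting the constant term of a polynomial, which underlies Proposition~\ref{prop:wheel}, is used by \citet{acharya}. Theorem~\ref{thm:lower} needs a continuous family of deterministic laws with a single leader, which Lemma~\ref{lem:crowd} supplies.

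\section{Discussion}\label{sec:discussion}

Making a model consistent and keeping its preferred answer are different requirements on a reward. Rewarding concentration achieves the first. The second depends on how little the reward pays for ties, which is where the runner-up count in the SNR reward matters. Among the three rewards considered by \citet{ced}, only the SNR reward protects modes without an absolute majority. Protecting every law with SNR at least $s$, at inverse-polynomial tolerance, takes groups of size $\Theta(s^{-1}\log(1/s))$, and that reward achieves this order.

The lower bounds rest on the symmetry of the reward. One can break it by certifying the mode of $\pref$ first and then training on that fixed label, which is close to the version of TTRL analysed by \citet{ced}. In that case the cost of certification is paid before training.

\section{Limitations}\label{sec:limitations}

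Our negative results are worst-case constructions for one prompt, and we make no empirical claim about how often LLMs follow such paths. The constructed policies may need long training times and a small $\beta$. We analyse exact gradient flow, so the normalisation and clipping of GRPO are not covered, and the positive guarantee does not cover steps that jump across the ties. We do not prove that $r^{\mathrm{snr}}$ is sharpening near ties; Theorem~\ref{thm:opt} does not need this. That theorem is tight in the worst case over $k$. The best threshold for fixed $k$, and the exponent of $s_n(0)$ between $2$ and $5$, remain open.

\appendix

\section{Proofs of Section \ref{sec:paths}}\label{app:real}

We prove Theorem~\ref{thm:real} in five steps. On a finite tree $\nabla J$ is smooth and bounded, so the flow exists for all time.

\paragraph{Step 1. A polygonal path.}
Take a partition $0=t_0<\dots<t_m=1$ and put $p^i=\gamma(t_i)$. By Taylor's theorem there is $K$, depending only on $F$, such that for $q$ on the segment $[p^{i-1},p^i]$,
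\[
\nabla F(q)\cdot(p^i-p^{i-1})\ge F(p^i)-F(p^{i-1})-K\|p^i-p^{i-1}\|^2 .
\]
Set
\[
b_i=\max_{l\le i}F(p^l)-F(p^i)+\sum_{l=1}^i\Big(K\|p^l-p^{l-1}\|^2+\frac{\xi}{2m}\Big).
\]
Since $\gamma$ has finite length, $0\le b_i\le\eta+\xi$ for a fine enough partition. Write $x^i=(p^i,b_i)$ and $\Psi(q,b)=F(q)+b$. Then for some $\kappa>0$,
\begin{equation}\label{eq:seg}
\nabla\Psi(y)\cdot(x^i-x^{i-1})\ge2\kappa\qquad\text{for all }y\in[x^{i-1},x^i],\ 1\le i\le m .
\end{equation}
If $\gamma$ is strict, the gain $\epsilon(t_i-t_{i-1})$ exceeds the Taylor error on a fine partition. In that case \eqref{eq:seg} holds with all $b_i=0$, and we make this choice.

\paragraph{Step 2. A chain of fixed strategies.}
For now, let strategy $i$ have the fixed answer law $p^i$ and auxiliary reward $b_i$. A rollout starts at node $m$. At node $i\ge1$ it exits to strategy $i$ with probability $w_i$, and otherwise moves to node $i-1$. Node $0$ is strategy $0$. The answer law and mean auxiliary reward from node $i$ are
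\[
y_0=x^0,\qquad y_i=(1-w_i)y_{i-1}+w_ix^i,
\]
and for $\beta=0$ the objective is $\Psi(y_m)$.

Let $z_i$ be the difference of the two logits at node $i$. Then $\dot z_i=2\,\partial\Psi(y_m)/\partial z_i$ and $dw_i/dz_i=1/(2+2\cosh z_i)$. In the coordinate $v_i=z_i+\sinh z_i$, the flow is therefore
\begin{equation}\label{eq:flow}
\dot v_i=\Big(\prod_{l>i}(1-w_l)\Big)\,\nabla\Psi(y_m)\cdot(x^i-y_{i-1}).
\end{equation}
Let $B\ge\kappa$ bound $|\nabla\Psi(y)\cdot(x-x')|$ for $y,x,x'\in\Delta\times[0,\eta+\xi]$, and put $\Lambda=8B/\kappa$. For $R>0$ let $\rho$ be the exit probability at $v=-R$. The exit probability at $v=R$ is $1-\rho$, and $\rho\to0$ as $R\to\infty$. Start the flow at
\[
v_i(0)=-V_i,\qquad V_i=2R\Lambda^i .
\]
The initial weights $\alpha_i$ of the strategies satisfy $\alpha_i\le\rho$ for $i\ge1$. Replace $p^0$ by $(p-\sum_{i\ge1}\alpha_ip^i)/\alpha_0$, so that the initial answer law is exactly $p$. This moves $p^0$ by $O(m\rho)$, and it stays in $\Delta$ for large $R$ because $p$ is interior.

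Fix $R$ so large that $\rho\Lambda^3\le1$ and the following hold:
\begin{enumerate}
\item[(a)] $|\dot v_i|\le B$ always, and $|\dot v_i|\le B\rho$ when $v_{i+1}\ge R$.
\item[(b)] $\dot v_i\ge\kappa$ whenever $v_l\le-R$ for all $l>i$, and either $i=1$ or $v_{i-1}\ge R$.
\item[(c)] $\|y_m-x^m\|<\xi/2$ when $v_m\ge R$.
\end{enumerate}
Properties (a) and (c) are immediate. Under the hypotheses of (b), the product in \eqref{eq:flow} is $1-O(m\rho)$, $y_{i-1}$ is within $O(m\rho)$ of $x^{i-1}$, and $y_m$ is within $O(m\rho)$ of $[x^{i-1},x^i]$. So (b) follows from \eqref{eq:seg}.

\paragraph{Step 3. The strategies take over in order.}
Put $a_i=V_i/(4B)$ for all $i\ge1$, so that $a_{i+1}=\Lambda a_i$ and $\kappa a_{i+1}=2V_i$. Let $s_i$ be the first time at which $v_i=-R$, with $s_{m+1}=\infty$. By (a), $s_i\ge2a_i$. Define
\[
I_i=[a_i,\ \min(s_{i+1},a_{i+2})].
\]
This interval contains $a_{i+1}$, and on it $v_l\le-R$ for all $l>i$. We claim that $\dot v_i\ge\kappa$ on $I_i$ for $1\le i\le m$. Together with (a), the claim gives
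\begin{equation}\label{eq:growth}
v_i(t)\ge-V_i-Ba_i+\kappa(t-a_i)\ge\kappa t-\tfrac32V_i\qquad(t\in I_i),
\end{equation}
so $v_i(t)\ge V_i/2>R$ for $t\in I_i$ with $t\ge a_{i+1}$.

For $i=1$ the claim is (b). Assume it for some $i<m$. Let $\sigma$ be the largest time in $I_{i+1}$ such that $v_i\ge R$ on $[a_{i+1},\sigma]$. Then $\sigma\ge\min(s_{i+1},a_{i+2})$, and by (b) we have $\dot v_{i+1}\ge\kappa$ on $[a_{i+1},\sigma]$. It remains to show that $\sigma$ is the right endpoint of $I_{i+1}$.

If $s_{i+1}\ge a_{i+2}$, the computation in \eqref{eq:growth} would give $v_{i+1}(a_{i+2})\ge V_{i+1}/2$, contradicting the definition of $s_{i+1}$. Hence $s_{i+1}\in I_i$ and $s_{i+1}\le\sigma$. Since $s_{i+1}\ge2a_{i+1}$, \eqref{eq:growth} gives $v_i(s_{i+1})\ge\frac52V_i$. On $[s_{i+1},\sigma]$ we have $v_{i+1}\ge R$ except during an initial period of length at most $2R/\kappa$. By (a),
\[
v_i(\sigma)\ge\tfrac52V_i-\frac{2BR}\kappa-B\rho\,a_{i+3}\ge\tfrac52V_i-\tfrac18V_i-\tfrac14V_i>R .
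\]
By continuity, $\sigma$ must be the right endpoint of $I_{i+1}$. This proves the claim. At $t_*=a_{m+1}$ we have $v_m>R$, so by (c) the answer law is within $\xi/2$ of $\gamma(1)$.

\paragraph{Step 4. Making every logit trainable.}
Replace strategy $i$ by $\ell_i$ fair binary tokens followed by an answer token. Each of the $2^{\ell_i}$ final prefixes has its own softmax on the support of $p^i$, initialised at $p^i$. Choose $\ell_i$ so that rollouts through strategy $i$ have total length
\[
\ell+\big\lfloor(\max\nolimits_lb_l-b_i)/\lambda\big\rfloor ,
\]
where $\ell$ is a large integer. The penalty $-\lambda|Y|$ has range at most $\eta+\xi$. On strategy $i$ it equals $b_i+O(\lambda)$ plus a common constant, which does not affect the gradient. In the strict case take $\lambda=0$ and all lengths equal to $\ell$.

Let $\beta=0$. The set of parameters for which the added binary tokens are fair, and the final softmaxes of each strategy coincide, is invariant under the flow. Indeed, both children of an added binary node then have the same answer law and length, so the gradient at that node is zero, and the final softmaxes of a strategy receive equal gradients. Each final prefix is reached with probability at most $2^{-\ell_i}$, so its logits move at speed $O(2^{-\ell_i})$.

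On $[0,t_*]$ the variables $v_i$ thus satisfy \eqref{eq:flow} with each $x^i$ perturbed by $O(\lambda+t_*2^{-\ell_i})$. By Gr\"onwall's inequality, $\|q_{\theta(t_*)}-\gamma(1)\|<\xi$ for small $\lambda$ and large $\ell$. With the tree now fixed, this persists for small $\beta$ by continuous dependence on parameters.

\paragraph{Step 5. Staying at a vertex.}
Suppose that $\eta=0$, $\gamma(1)=\ve_j$, and only the vertices maximise $F$. We may assume $\xi<1/2$. Choose $\zeta>0$ such that $\{F\ge F(\ve_j)-\zeta\}$ is covered by the disjoint open balls of radius $\xi$ about the vertices. Apply the construction with accuracy $\xi'\le\xi$. Since $J$ does not decrease, for $t\ge t_*$,
\[
F(q_{\theta(t)})\ge F(q_{\theta(t_*)})-\xi'-\beta\KL(\pi_{\theta(t_*)}\|\pref).
\]
The right side is at least $F(\ve_j)-\zeta$ if first $\xi'$ and then $\beta_0$ are small. By continuity, $q_{\theta(t)}$ stays in the ball about $\ve_j$. \qed

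\section{Proofs of Section \ref{sec:dich}}\label{app:dich}

\subsection{The dichotomy}

A \emph{contour} is a connected component of a level set of $F$ in $\Delta$. We use three standard facts, valid for any polynomial $F$.
\begin{enumerate}
\item[(S1)] There is a semialgebraic homeomorphism from a finite simplicial complex onto $\Delta$ under which $F$ is affine on each simplex \citep[Chapter~4]{coste}.
\item[(S2)] Any two points in a connected component of a semialgebraic set are joined in it by a semialgebraic path. Such a path has piecewise monotone coordinates, hence finite length \citep{coste}.
\item[(S3)] The Reeb graph of $F$, obtained by collapsing each contour to a point, is a finite connected graph whose first Betti number is at most that of $\Delta$ \citep[Theorem~2 and Remark~5]{basu}. It is therefore a tree.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
(i) An ascent path from $p$ to a tie stays in $\{F\le\FT\}$, so its existence implies $p\in Z$.

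(ii) Only the vertices maximise $F$, so $F(\ve_i)>\FT$ for all $i$. A \emph{climb} is a semialgebraic path on which $F$ strictly increases and which ends at a vertex of $\Delta$.

Every non-vertex point has a climb. Such a point is not a local maximiser, so in the complex of (S1) some simplex containing it has a corner with a larger value. Move straight to that corner and repeat. The process ends at a local maximiser, which is a vertex of $\Delta$.

Next, let $q^*$ be a tie with $F(q^*)=\FT$. A climb from $q^*$ never meets $\Tie$ again, so it ends at $\ve_i$ for some mode $i$ of $q^*$. Exchanging two modes fixes $q^*$ and $F$. Hence $q^*$ has a climb to $\ve_i$ for each of its modes $i$.

We claim that if $z,z'\in Z$ both have value $\FT$ and both have climbs to the same vertex, they lie on the same contour. If not, their images in the tree (S3) are distinct. An interior point of the arc between these images is a contour $\Gamma$ that contains neither $z$ nor $z'$ and meets every path between them. The path formed by the two climbs shows that $F>\FT$ on $\Gamma$. A path inside $Z$ shows that $F\le\FT$ on $\Gamma$. This contradiction proves the claim.

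Now let $p\in Z$ and take a climb from $p$, ending at $\ve_i$ say. If $i=j$ we are done. Otherwise, the climb passes the level $\FT$ at a point $z\in Z$. By symmetry there is a tie $q^*$ with value $\FT$ that has both $i$ and $j$ as modes. By the claim, $z$ and $q^*$ lie on one contour. Follow the climb from $p$ to $z$, move within that contour to $q^*$ using (S2), and climb to $\ve_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
On the convex set $\{q\in\Delta:q_1=q_2\}$, the polynomial $F-\FT$ is nonzero at $\ve_3$, and hence on a dense subset. Points of this set near $(\frac12,\frac12,0,\dots,0)$ are ties. So there are interior ties with $F<\FT$ arbitrarily close to that point. A small ball about such a tie lies in $Z$ and contains interior laws with a unique mode. Apply Theorem~\ref{thm:dich}(ii) to these laws with $j=3$.
\end{proof}

\subsection{Schur-convex rewards}

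Differentiating the product measure gives, for any group reward,
\begin{equation}\label{eq:deriv}
\nabla F(q)\cdot(\ve_i-\ve_j)=n\,\E\big[r(N'+\ve_i)-r(N'+\ve_j)\big],\qquad N'\sim\mathrm{Mult}(n-1,q).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:schur}]
Let $q_i>q_j$. In \eqref{eq:deriv}, outcomes with $N'_i=N'_j$ contribute zero. Pair each outcome having $(N'_i,N'_j)=(a,b)$, $a>b$, with the outcome having $(b,a)$ and the same other counts. The pair contributes a nonnegative multiple of
\[
(q_i^aq_j^b-q_i^bq_j^a)\,\big(r(a+1,b,\dots)-r(a,b+1,\dots)\big)\ge0,
\]
and the contribution is positive for $(a,b)=(n-1,0)$. Thus
\begin{equation}\label{eq:schur}
\nabla F(q)\cdot(\ve_i-\ve_j)>0\qquad\text{whenever }q_i>q_j .
\end{equation}
So $F$ is strictly increasing in the majorisation order. At a non-vertex we can move mass from one answer to another that is at least as likely, so $r$ is sharpening. Every law with $q_{(1)}\le1/2$, and so every tie, is majorised by $(\frac12,\frac12,0,\dots,0)$. This identifies $\FT$, and shows that $F(p)<\FT$ if $p$ has a unique mode and $p_{(1)}\le1/2$. For $q\ne u$,
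\begin{equation}\label{eq:radial}
\nabla F(q)\cdot(q-u)=\frac1k\sum_{i<j}(q_i-q_j)\,\nabla F(q)\cdot(\ve_i-\ve_j)>0 .
\end{equation}
Hence $\{F\le\FT\}$ is star-shaped about $u$ and equals $Z$.

Let $p$ have the unique mode $c$, with $F(p)<\FT$. By \eqref{eq:schur}, $F$ has positive derivative along the whole segment from $p$ to $\ve_c$, which settles the vertex $\ve_c$. For $j\ne c$, let $w:[0,2]\to\Delta$ run linearly from $p$ to $\ve_c$ and then to $\ve_j$. On the second piece $F\ge\FT>F(p)$. So for small $\epsilon>0$ we have $F(w(s))\ge F(p)+\epsilon s$ on $[0,2]$.

Since $F(u)<F(p)$, \eqref{eq:radial} gives a unique point $\gamma(s)$ of the segment $[u,w(s)]$ with $F(\gamma(s))=F(p)+\epsilon s$. By \eqref{eq:radial} and the implicit function theorem, $\gamma$ is piecewise $C^1$. It starts at $p$ and ends on $[u,\ve_j]$, away from $u$. Continuing along that segment to $\ve_j$ gives a strict ascent path.
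\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
For $r^{\mathrm{maj}}$ we have $F(p)\ge p_{(1)}$ and
\[
\FT=\tfrac12+\E\big|\mathrm{Bin}(n,\tfrac12)/n-\tfrac12\big|\le\tfrac12+\tfrac1{2\sqrt n}.
\]
For $r^{\mathrm{ent}}$ we have $F(q)+H(q)=\E\KL(N/n\,\|\,q)$. Bounding the KL divergence by the $\chi^2$ divergence shows that this lies in $[0,(|\mathrm{supp}\,q|-1)/n]$. In particular $-\log2\le\FT\le-\log2+1/n$. The table now follows from \eqref{eq:level} and Proposition~\ref{prop:schur}. The last statement follows from its first row and Corollary~\ref{cor:risk}.
\end{proof}

\section{Proofs of Section \ref{sec:opt}}\label{app:opt}

Write $h(q)=\sqrt{q_{(1)}}-\sqrt{q_{(2)}}$ and $U(q)=(q_{(1)}-q_{(2)})^2/(q_{(1)}+q_{(2)})$. Then
\begin{equation}\label{eq:hU}
h^2\le U\le2h^2,\qquad \SNR=\frac U{1-U},\qquad h^2\ge\tfrac14\min(\SNR,1).
\end{equation}

\subsection{The SNR reward}

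\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A non-unanimous group has $U(N/n)\le(N_{(1)}-N_{(2)})/n\le1-2/n$, so its reward is at most $n/2$. This gives the range. Let $\varepsilon=\sqrt{\log n/n}$, take $C=10^4$, and let $n$ be large.

\emph{Concentration.} Let $N\sim\mathrm{Mult}(m,q)$ with $m\in\{n-1,n\}$. We show that with probability at least $1-n^{-7}$,
\begin{equation}\label{eq:good}
\max_j\big|\sqrt{N_j/m}-\sqrt{q_j}\big|\le4\varepsilon .
\end{equation}
Make each answer of mass at least $1/n$ a block. Group the other answers into blocks of mass below $2/n$, all but one having mass at least $1/n$. There are at most $n+1$ blocks. Chernoff's bound and $\KL(\mathrm{Ber}(x')\|\mathrm{Ber}(x))\ge(\sqrt{x'}-\sqrt x)^2$ show that the square roots of a block's frequency and of its mass differ by more than $3\varepsilon$ with probability at most $2e^{-9m\varepsilon^2}$. These probabilities sum to at most $n^{-7}$. Outside these events, \eqref{eq:good} is clear for the heavy answers. For a light answer both square roots lie in $[0,\sqrt{2/n}+3\varepsilon]\subset[0,4\varepsilon]$.

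\emph{The tie level.} On the event \eqref{eq:good}, $|h(N/n)-h(q)|\le8\varepsilon$. By \eqref{eq:hU}, $h(q)\le9\varepsilon$ implies
\[
F(q)\le4(17\varepsilon)^2+n^{-6}\le1200\,\varepsilon^2 .
\]
In particular $\FT\le1200\,\varepsilon^2$. On the other hand, $\SNR(p)\ge C\varepsilon^2$ gives $h(p)\ge50\varepsilon$, so
\[
F(p)\ge(1-n^{-7})(42\varepsilon)^2\ge1500\,\varepsilon^2 .
\]
This proves the stated inequality, and shows that $F(q)\ge F(p)-\varepsilon^2$ forces $h(q)>9\varepsilon$.

\emph{The derivative.} Let $h(q)>9\varepsilon$, let $c$ be the mode of $q$, and let $j\ne c$. On the event \eqref{eq:good} for $N'\sim\mathrm{Mult}(n-1,q)$, the answer $c$ is the unique leader of $N'$. Let $G\ge1$ and $S\le n-1$ be the difference and the sum of the top two counts of $N'$. A further vote for $j$ cannot raise the top count, so
\[
U\Big(\frac{N'+\ve_c}n\Big)-U\Big(\frac{N'+\ve_j}n\Big)\ge\frac{(G+1)^2}{n(S+1)}-\frac{G^2}{nS}=\frac{2GS+S-G^2}{nS(S+1)}\ge\frac1{n^2}.
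\]
The rewards differ by at least as much, because $U/(1-U)$ has slope at least one; if $N'+\ve_c$ is unanimous, they differ by at least $n/2$. Off the event \eqref{eq:good}, the difference is at least $-n$. So the expectation in \eqref{eq:deriv} is at least $(1-n^{-7})n^{-2}-n^{-6}>0$. Finally, $\ve_c-q=\sum_{j\ne c}q_j(\ve_c-\ve_j)$.
\end{proof}

\subsection{Laws with matching power sums}

\begin{lemma}\label{lem:match}
Let $u+v$ and $u+v'$ be laws with $\sum_jv_j^d=\sum_j(v_j')^d$ for $1\le d\le D$. For every group reward with values in $[0,1]$ and every $\mu\ge1$,
\[
|F(u+v)-F(u+v')|^2\le\mu^{-(D+1)}\max_{x,x'\in\{v,v'\}}\E_\tau\exp\big(\mu nk\,|\langle x,\tau x'\rangle|\big),
\]
where $\tau$ is a uniformly random permutation of the coordinates.
\end{lemma}

\begin{proof}
Let $L_x=\E_\tau\prod_{i=1}^n(1+kx_{\tau(X_i)})$, and let $\E_u$ denote expectation over independent uniform answers $X_1,\dots,X_n$. By the symmetry of $r$, $F(u+x)=\E_u[rL_x]$. Since $\E_uL_x=1$ and $|r-\frac12|\le\frac12$,
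\[
|F(u+v)-F(u+v')|^2\le\tfrac14\,\E_u(L_v-L_{v'})^2 .
\]
The coordinates of $v$ and of $v'$ sum to zero, so
\[
\E_u[L_xL_{x'}]=\E_\tau\big(1+k\langle x,\tau x'\rangle\big)^n=\sum_{d=0}^n\binom ndk^d\,\E_\tau\langle x,\tau x'\rangle^d .
\]
The $d$th term is a symmetric polynomial of degree $d$ in each of $x$ and $x'$. For $d\le D$ it depends only on their first $D$ power sums, so it cancels from $\E_u(L_v-L_{v'})^2$. Four tails over $d>D$ remain. Bound each using $\binom nd\le n^d/d!$ and $\sum_{d>D}y^d/d!\le\mu^{-(D+1)}e^{\mu y}$ for $y\ge0$.
\end{proof}

\begin{lemma}[A crowd absorbs a lead]\label{lem:crowd}
Let $D,m$ be positive integers and $0<g\le1$, with $m>2e^{D\sqrt{6g}}/g$. There are smooth functions $z_1,\dots,z_D:[1,1+g]\to(-1,1)$ such that, for each $1\le d\le D$, the sum $t^d+m\sum_{l}z_l(t)^d$ does not depend on $t$.
\end{lemma}

\begin{proof}
Let $T_D$ be the Chebyshev polynomial of degree $D$, and let
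\[
f_t(z)=\Big(\frac{z-1}{z-t}\Big)^{1/m}=\Big(1+\frac{t-1}{z-t}\Big)^{1/m}
\]
with the principal branch. This function is analytic off $[1,t]$ and equals $1$ at infinity. Let $Q_t$ be the polynomial part of the expansion of $T_Df_t$ at infinity. It is real, has degree $D$, and depends smoothly on $t$. Also $Q_1=T_D$ and
\[
Q_t/(T_Df_t)=1+O(z^{-D-1}).
\]
Let $z_l(t)$ be the roots of $Q_t$. Taking logarithms and comparing coefficients of $z^{-d}$ gives, for $d\le D$,
\[
\sum_lz_l(t)^d-\sum_lz_l(1)^d=-\frac{t^d-1}m .
\]

It remains to locate the roots. Let $\mathcal E$ be the ellipse $|\zeta-1|+|\zeta+1|=2(1+3g)$, whose length is at most $8\pi$. The left side of this equation is $2$-Lipschitz and is at most $2(1+g)$ on $[-1,1+g]$, so $\mathcal E$ is at distance at least $2g$ from that interval. On $\mathcal E$ we therefore have $|(t-1)/(\zeta-t)|\le\frac12$, and so $|f_t-1|\le2^{1/m}-1\le1/m$. Define $\omega>0$ by $\cosh\omega=1+3g$. Then $\omega\le\sqrt{6g}$ and $|T_D|\le e^{D\omega}$ on $\mathcal E$. For $x\in[-1,1]$, Cauchy's formula for the polynomial part gives
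\[
|Q_t(x)-T_D(x)|=\Big|\frac1{2\pi i}\oint_{\mathcal E}\frac{T_D(\zeta)(f_t(\zeta)-1)}{\zeta-x}\,d\zeta\Big|\le\frac{2e^{D\sqrt{6g}}}{gm}<1 .
\]
Hence $Q_t$ alternates in sign at the $D+1$ points of $[-1,1]$ where $T_D=\pm1$. Its $D$ roots are simple and lie in $(-1,1)$, so they depend smoothly on $t$.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
D=\lceil(2A+1)\log n\rceil,\qquad \sqrt{6g}=\frac1{20(2A+1)},\qquad m=\lfloor k^{1/5}\rfloor,\qquad a^2=\frac{\log k}{8e\,nk}.
\]
Here $g$ depends only on $A$. We have $e^{D\sqrt{6g}}\le e\,n^{1/20}$ and $m\sim n^{1/10}$, so Lemma~\ref{lem:crowd} applies for large $n$. Also $M:=mD+2\le k^{1/4}$ for large $n$.

For $t\in[1,1+g]$, let $y(t)\in\mathbb R^k$ have first coordinate $t$ and second coordinate $1$, followed by $m$ copies of each $z_l(t)$ and then zeros. Its first $D$ power sums are constant in $t$, and in particular so is its mean $\bar y$. Put
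\[
v(t)=a\,(y(t)-\bar y\mathbf 1),\qquad q(t)=u+v(t).
\]
The first $D$ power sums of $v(t)$ are constant as well. Since $|y_j|\le2$ and $ak\to0$, $q(t)$ is a law with entries in $[1/(2k),2/k]$. The law $q(1)$ has answers $1$ and $2$ tied at the top. The law $p=q(1+g)$ has margin $ag$, so
\[
\SNR(p)\ge\frac{(ag)^2}{4/k}=\frac{g^2\log k}{32e\,n}\ge c_A\frac{\log n}n .
\]

Let $W$ be the number of the first $M$ coordinates that $\tau$ maps into the first $M$ coordinates. Since $k\bar y^2\le4M^2/k\le4$, for all $t,t'$ we have
\[
|\langle v(t),\tau v(t')\rangle|=a^2\,|\langle y(t),\tau y(t')\rangle-k\bar y^2|\le4a^2(W+1).
\]
For $z\ge1$,
\[
\E z^W=\sum_l(z-1)^l\,\E\binom Wl\le\sum_lz^l\binom Ml\Big(\frac Mk\Big)^l\le e^{zM^2/k},
\]
which is at most $e$ when $z=\sqrt k$. Lemma~\ref{lem:match} with $\mu=e$ now gives
\[
|F(q(t))-F(q(t'))|^2\le e^{-(D+1)}\,\E(\sqrt k)^{W+1}\le e^{-D}\sqrt k\le n^{-2A}.
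\]
Follow $q(t)$ from $t=1+g$ to $t=1$, and return along the same path with answers $1$ and $2$ exchanged. By symmetry, $F$ takes the same values on both halves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The path of Theorem~\ref{thm:lower} is an $n^{-A}$-ascent path through a tie for every reward with values in $[0,1]$. This gives the lower bound. For $r^{\mathrm{snr}}/n$, Theorem~\ref{thm:upper} gives \eqref{eq:level} with $\eta=\log n/n^2\ge n^{-A}$. This gives the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wheel}]
Let $v_j(\varphi)=a\cos(\varphi+2\pi j/k)$ for $\varphi\in[0,2\pi]$, with $a^2=2/(e^3nk)$. Then $a<1/k$, so $u+v(\varphi)$ is an interior law. A trigonometric polynomial of degree below $k$ has the same sum over every set of $k$ equally spaced angles. So the first $k-1$ power sums of $v(\varphi)$ are constant. If $k=n+1$, they determine $F$, which is then constant.

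In general $\|v\|^2=a^2k/2$, so $nk|\langle v,\tau v'\rangle|\le k/e^3$ for any two points $v,v'$ of the path. Lemma~\ref{lem:match} with $D=k-1$ and $\mu=e^3$ bounds squared differences of $F$ by $e^{-3k}e^k=e^{-2k}$.

When $v_j=a$, answer $j$ is the mode, with margin $a(1-\cos(2\pi/k))\ge8a/k^2$. The top two probabilities sum to at most $4/k$. So the SNR is at least $16a^2/k^3=32/(e^3nk^4)\ge1/(nk^4)$.
\end{proof}

\subsection{The tempered reward}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Average
\[
2\cdot\mathbf 1\{X_1=\dots=X_{2m}\}-\mathbf 1\{X_1=\dots=X_m,\ X_{m+1}=\dots=X_{2m}\}
\]
over all orderings of the group. The result is a group reward with values in $[-1,1]$ and the stated mean. At a tie, $q_{(1)}^m\le\frac12\sum_jq_j^m$, so
\[
\sum_jq_j^{2m}\le q_{(1)}^m\sum_jq_j^m\le\frac12\Big(\sum_jq_j^m\Big)^2 .
\]
Thus $\FT\le0$. Now let $\SNR(p)\ge4/(m-1)^2$. By \eqref{eq:hU}, $(m-1)h(p)\ge1$. With $c$ the mode and $x=p_c^{-1/2}$,
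\[
\sum_{j\ne c}\Big(\frac{p_j}{p_c}\Big)^m\le\frac1{p_c}\Big(\frac{p_{(2)}}{p_c}\Big)^{m-1}=x^2\big(1-xh(p)\big)^{2(m-1)}\le x^2e^{-2x}\le e^{-2}.
\]
Hence $F(p)\ge p_c^{2m}\big(2-(1+e^{-2})^2\big)>0$, and $p$ is protected by \eqref{eq:level}. Rescaling the reward to $[0,1]$ does not affect protection at $\eta=0$, which gives the upper bound on $s_n(0)$. The lower bound is Proposition~\ref{prop:wheel} with $k=n+1$.
\end{proof}

\end{document}
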